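# Dictionary learning without support recovery: ITKsM at sparsity levels beyond the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what iterative thresholding and K signal means (ITKsM) does when thresholding misses a constant fraction of the support, and in particular when the sparsity level $S$ exceeds the signal dimension $d$. For an incoherent tight frame with $K$ atoms and $S$ proportional to $K$, we show that each iteration multiplies the error by an explicit factor. For flat coefficients this factor is below one at every redundancy and noise level if $S/K\le \mathbb P(|G|>1)=0.3173\ldots$, where $G$ is standard normal, and this constant is sharp. The convergence radius is then independent of the dimension. A target error $\tilde\varepsilon$, above a floor that vanishes with the coherence, requires $O(K\tilde\varepsilon^{-2})$ signals per iteration. For frames that are not tight we identify a persistent bias and give conditions under which whitening removes it.

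## 1 Introduction

Dictionary learning takes training signals $y_1,\dots,y_N\in\mathbb R^d$ and looks for a matrix $\Phi=(\phi_1,\dots,\phi_K)$ of unit vectors, the atoms, such that
$$y_n\approx\Phi x_n\quad\text{with $S$-sparse coefficients } x_n .$$
Most practical algorithms alternate between estimating the coefficients and updating the atoms. One of the cheapest is ITKsM, introduced by Schnass in [15]. It assigns each signal to the $S$ atoms that respond most strongly, and replaces each atom by the signed mean of its signals. In [16] Schnass proved that ITKsM converges from distance $O(1/\sqrt{\log K})$, using $O(K\log K\,\tilde\varepsilon^{-2})$ signals per iteration, for $S$ up to the order $d/\log K$.

That proof first shows that thresholding finds the generating support of almost every signal. The analyses of alternating minimisation in [1], [3] also rely on accurate sparse approximation. So do the later results of Pali and Schnass for the residual version ITKrM, [10], and of Ruetz and Schnass for MOD and online dictionary learning, [13]. These enlarge the region of contraction but keep the restriction $S\lesssim d/\log K$. A related scheme of selecting and averaging has recently been analysed from random starts, for orthonormal dictionaries and fixed $S$, [6].

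Other types of algorithms go further. The spectral method in [9] reaches sparsity $d$ up to logarithms. Moment methods allow $S$ proportional to $K$, but at a higher cost. Sum-of-squares algorithms solve large semidefinite programmes, [4], [8]. The local guarantee for the tensor power method asks for at least $SK$ signals, [2], and the landscape analysis of $\ell^4$-maximisation for about $d^6$, [11].

This suggests a question that does not seem to have been asked: *does ITKsM need thresholding to succeed?* The extreme case is $S>d$. Then any spanning dictionary represents every signal exactly with $S$ atoms, and the residuals that drive ITKrM and K-SVD generically vanish. ITKsM solves no linear system, so its update remains nontrivial.

We show that for tight frames it does not need thresholding to succeed. The wrong decisions add up to a multiple of the current atom, which changes the speed of the iteration but creates almost no bias. We compute this speed and find the sharp sparsity level, $0.3173\,K$, up to which ITKsM with flat coefficients contracts at all redundancies and noise levels. For $K=8d$ this includes $S=2.5d$. To our knowledge this is the first local recovery guarantee for $S>d$, for any algorithm, in which the number of signals is linear in the dimension.

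The mechanism has a precedent in independent component analysis. For whitened complete mixtures, Hyvärinen and Oja showed that a one-unit rule with nonlinearity $s$ is stable at a source $U$ if $\mathbb E[Us(U)-s'(U)]>0$, [7]. Such rules were studied for one source in a Gaussian background in [12], and K-means was linked to independent component analysis in [18]. Our stability criterion is that of [7], applied to a hard threshold and a source blurred by the other atoms. The new parts are the reduction of the $K$ coupled, discontinuous updates of ITKsM to this criterion, for every perturbation in a ball of fixed radius, and the sharp sparsity threshold.

Section 2 fixes notation. Section 3 treats tight frames and Section 4 general frames. Section 5 compares the results with earlier ones. The longer proofs are in the appendices.

## 2 Notations and Conventions

We write $M^\star$ for the transpose, $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The columns of $M$ indexed by $J$ form $M_J$. The projection onto $\phi^\perp$ is $Q(\phi)$.

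The generating dictionary $\Phi$ has $K\ge d\ge3$ atoms, upper frame bound $B=\|\Phi\|^2$ and **coherence** $\mu=\max_{j\ne k}|\langle\phi_j,\phi_k\rangle|$. We set $\bar\mu=\max\{\mu,1/d\}$. The dictionary is **tight** if $\Phi\Phi^\star=(K/d)\mathbb I$. Signs and order of the atoms are fixed at initialisation, and the **distance** of two dictionaries is $d(\Psi,\Phi)=\max_k\|\psi_k-\phi_k\|$.

The variable $G$ is standard normal and independent of everything else. The density of $U$ is $f_U$. We abbreviate
$$s_\tau(u)=\operatorname{sign}(u)\,\mathbf 1_{\{|u|>\tau\}},\qquad p_0=\mathbb P(|G|>1)=0.3173\ldots$$

Throughout, $\gamma\in(0,1/2)$ is fixed and may be arbitrarily small. **The constants $C$, and those hidden in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $\gamma$.**

## 3 Learning Tight Frames via ITKsM

We allow the number $L$ of selected atoms to differ from the sparsity level. The algorithm of [15], [16] has $L=S$.

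**Algorithm 3.1 (ITKsM, one iteration).** The input is a dictionary $\Psi$ and a fresh batch of $N$ independent signals.

- Let $I_n$ index the $L$ largest responses $|\langle\psi_k,y_n\rangle|$, with ties broken by any fixed rule.
- Set $\bar\psi_k=\frac1N\sum_n y_n\operatorname{sign}(\langle\psi_k,y_n\rangle)\mathbf 1_{\{k\in I_n\}}$.
- Return $\Psi^+$ with atoms $\psi_k^+=\bar\psi_k/\|\bar\psi_k\|$, keeping $\psi_k$ if $\bar\psi_k=0$.

### 3.1 Signal Model

We use the model of [16] with a fixed coefficient profile and white Gaussian noise. Let $c\in\mathbb R^K$ be a nonnegative unit vector. For independent uniform signs $\sigma$, a uniform permutation $\pi$ and noise $r\sim\mathcal N(0,\rho^2\mathbb I)$ with $\rho\ge0$, let
$$y=\frac{\Phi x+r}{\sqrt{1+\|r\|^2}},\qquad x(k)=\sigma(k)\,c(\pi(k)).$$
The profile is **flat** if $S$ of its entries equal $1/\sqrt S$. Define
$$\theta=\frac{d}{K(1+d\rho^2)},\qquad \Sigma=\theta\,(\Phi\Phi^\star+K\rho^2\mathbb I).$$
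Our assumptions are
$$\gamma\le L/K\le1-\gamma,\qquad \sqrt K\max_kc(k)\le1/\gamma,\tag{A1}$$
$$B\le K/(\gamma d),\qquad \Sigma\succeq(\theta+\gamma)\mathbb I.\tag{A2}$$
No gap between the coefficients is required. For a tight frame $\Sigma=\mathbb I$, and (A2) just says $\theta\le1-\gamma$.

It is convenient to rescale. Put $X_j=\sqrt K\,x(j)$, $v_j=\sqrt\theta\,\phi_j$, $g=\sqrt{\theta K}\,r$ and $W=\sqrt{(1+d\rho^2)/(1+\|r\|^2)}$. Then
$$\sqrt d\,y=Ww,\qquad w=\sum_jX_jv_j+g,\qquad \mathbb E\,ww^\star=\Sigma=VV^\star+\operatorname{Cov}(g),$$
where $V=(v_1,\dots,v_K)$. The assumptions imply the following properties.

**(P)** The vector $g$ is centred Gaussian and independent of the $X_j$. Each $v_j$ is a positive multiple of $\phi_j$ with $\|v_j\|\le1$, and $(\gamma+\max_j\|v_j\|^2)\mathbb I\preceq\Sigma\preceq\mathbb I/\gamma$. The weight $W$ is positive with $\mathbb E(W-1)^2\lesssim1/d$. For unit vectors $e$, the marginals $\langle e,Ww\rangle$ are subgaussian with parameter $O(1)$.

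Only the last two statements need an argument. The weight $W$ lies between $1$ and $\sqrt{d/\chi^2_d}$, which gives $\mathbb E(W-1)^2\le2/(d-2)$. Moreover,
$$|\langle e,Ww\rangle|\le\sqrt d\,|\langle e,\Phi x\rangle|+\sqrt d\,|\langle e,r/\|r\|\rangle|.$$
The first term is subgaussian by Hoeffding's inequality. The second, absent if $\rho=0$, is a rescaled marginal of the uniform distribution on the sphere.

Finally, let $X$ be distributed as $X_1$, so that $X$ is symmetric with variance one. Define $U$, a threshold $\tau_\theta$ and the **contraction factor** $\kappa$ by
$$U=\sqrt\theta\,X+\sqrt{1-\theta}\,G,\qquad \mathbb P(|U|>\tau_\theta)=\frac LK,\qquad \kappa=\kappa(\theta)=\frac{2f_U(\tau_\theta)}{\mathbb E[U s_{\tau_\theta}(U)]}.\tag{1}$$
The variable $U$ models the response of one atom, consisting of its own coefficient plus interference and noise.

### 3.2 Convergence analysis of ITKsM

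**Theorem 3.2.** *Let $\Phi$ be tight, and assume (A1) and $\theta\le1-\gamma$.*

*(a) Let $\Psi$ be any dictionary, $\varepsilon=d(\Psi,\Phi)$ and $t\ge C\sqrt{d/N}$. Except with probability $e^{-Nt^2/C}$,*
$$\max_k\big\|(\psi_k^+-\phi_k)-\kappa\,(\psi_k-\phi_k)\big\|\le C\big(\varepsilon^{6/5}+\bar\mu^{3/10}+t\big).\tag{2}$$

*(b) Let $\kappa\neq1$ and $\varepsilon_{\max}=|1-\kappa|^5/C$. Assume that $d(\Psi,\Phi)\le\varepsilon_{\max}$ and*
$$\frac{C\bar\mu^{3/10}}{|1-\kappa|}\le\tilde\varepsilon\le\varepsilon_{\max},\qquad N\ge\frac{Cd}{(1-\kappa)^2\,\tilde\varepsilon^{2}}.$$
*If $\kappa<1$, the distance to $\Phi$ is at most $\tilde\varepsilon$ after $\lceil\frac2{1-\kappa}\log\tilde\varepsilon^{-1}\rceil$ iterations. If $\kappa>1$ and $d(\Psi,\Phi)\ge\tilde\varepsilon$, one iteration increases the distance by at least the factor $(1+\kappa)/2$. In both cases the failure probability per iteration is at most $\exp(-N(1-\kappa)^2\tilde\varepsilon^2/C)$.*

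The second theorem describes when $\kappa<1$. It is proved in Appendix A.

**Theorem 3.3.**

*(a) For flat coefficients with $L=S\le p_0K$ we have $\kappa(\theta)<1$ for all $\theta\in(0,1)$.*

*(b) Assume (A1) and $\theta\le1-\gamma$, and let $\mathbb P(|G|>\tau_0)=L/K$. Then*
$$\frac1{\kappa(\theta)}=1+\frac{\theta^2}{6}\,(\mathbb EX^4-3)(\tau_0^2-1)+O(\theta^3).\tag{3}$$
*In particular $p_0$ cannot be increased in (a). For flat coefficients with $L=S$ and $p_0<S/K<1/3$, we have $\kappa(\theta)>1$ for all sufficiently small $\theta$.*

*(c) For every bounded symmetric $X$ of variance one and every $\theta\in(0,1)$, there is an open interval of ratios $L/K$ on which $\kappa<1$.*

We comment on these statements before turning to the proof of Theorem 3.2.

First, thresholding really does fail in this regime. Take flat coefficients, $L=S$ and $\Psi=\Phi$. By Lemmata B.1 and B.2, the expected fraction of the support that is missed is $\mathbb P(|U|\le\tau_\theta\mid X\ne0)+O(\bar\mu^{1/3})$. For $K=2d$, $S=d/4$ and no noise this is about $24\%$, and yet $\kappa\approx0.59$. As $\theta\to0$ the probability tends to $1-S/K$, the value for random guessing.

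Second, the sparsity level may be superlinear in $d$. For flat coefficients with $L=S$ and $\gamma\le S/K\le p_0-\gamma$, Theorem 3.3 and compactness give $1-\kappa\asymp\theta^2$. Hence Theorem 3.2(b) applies whenever $\theta\ge C\bar\mu^{1/40}$. For noiseless signals and $\mu\asymp d^{-1/2}$ this allows $K$ and $S$ of the order $d^{81/80}$.

Third, noise can help. Every exactly $S$-sparse profile has $\mathbb EX^4\ge K/S$. If $S,L<p_0K$, then (3) gives $\kappa<1$ once the noise is strong enough, however small the smallest nonzero coefficient is. Without noise this can fail. For flat coefficients and $L>S$, the threshold is of order $\sqrt{1-\theta}$ as $\theta\to1$, so $f_U(\tau_\theta)$ and $\kappa$ tend to infinity. Noise can therefore turn a repelling dictionary into an attracting one. This is a local counterpart of the dithering effect observed numerically for ITKrM in [16].

In O notation the main case reads as follows.

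**Theorem - O (3.2, 3.3).** *Fix the redundancy $K/d>1$, the signal to noise ratio and $S/K\le0.3173$. Let $\Phi$ be tight and the coefficients flat. From any start within a constant distance of $\Phi$, after $O(\log\tilde\varepsilon^{-1})$ iterations on $O(K\tilde\varepsilon^{-2})$ signals each, ITKsM has with high probability an error of at most $\max\{\tilde\varepsilon,O(\bar\mu^{3/10})\}$.*

All our results on the algorithm come from one formula for a single iteration, proved in Appendix B. It does not require tightness.

**Proposition 3.4.** *Assume (A1) and (P). Let $\eta\ge\bar\mu$, and let $\Psi^0$ be a dictionary with $|\langle\psi^0_j,\psi^0_k\rangle|\le\eta$ and $|\langle\psi_j^0,\phi_k\rangle|\le\eta$ for all $j\ne k$. Let $d(\Psi,\Psi^0)\le\varepsilon$ and $\zeta:=\eta+\varepsilon^4\le1/C$. Set*
$$a_k=\langle\psi_k,v_k\rangle,\qquad b_k=(\psi_k^\star\Sigma\psi_k-a_k^2)^{1/2},\qquad U_k=a_kX+b_kG.$$
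*Define $\tau$ by $\sum_k\mathbb P(|U_k|>\tau)=L$, and put*
$$\lambda_k=2f_{U_k}(\tau),\qquad h_k=\mathbb E[Xs_\tau(U_k)]-a_k\lambda_k.$$
*Then for $t\ge C\sqrt{d/N}$, except with probability $e^{-Nt^2/C}$,*
$$\max_k\big\|\sqrt d\,\bar\psi_k-\lambda_k\Sigma\psi_k-h_kv_k\big\|\le C\zeta^{3/10}+t.\tag{4}$$

Note that $|a_kX|\le1/\gamma$ and $\gamma\le b_k^2\le1/\gamma$. The densities $f_{U_k}$ and their derivatives are therefore bounded, and the densities are bounded below on bounded intervals. Together with (A1) this gives $\tau\asymp1$ and $\lambda_k\asymp1$. It also shows that $\tau,\lambda_k,h_k$ are $O(1)$-Lipschitz functions of $(a_j,b_j)_j$ in the maximum norm.

*Proof of Theorem 3.2.*

*Step 1: one iteration.* Let $\lambda$ and $h$ be the values of $\lambda_k$ and $h_k$ for $\Psi=\Phi$, where every $U_k$ equals $U$. Gaussian integration by parts gives $\mathbb E[Gs_{\tau_\theta}(U)]=\sqrt{1-\theta}\,\lambda$. Hence
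$$\lambda/\kappa=\mathbb E[Us_{\tau_\theta}(U)]=\sqrt\theta\,(h+\sqrt\theta\,\lambda)+(1-\theta)\lambda=\lambda+\sqrt\theta\,h.\tag{5}$$
This quantity lies in $[\gamma\tau_\theta,1]$, so $\kappa\asymp1$. The left side of (2) is thus always $O(1)$, and we may assume that $\varepsilon$, $\bar\mu$ and $t$ are small.

Apply Proposition 3.4 with $\Psi^0=\Phi$ and $\eta=\bar\mu$. Since $\langle\psi_k,\phi_k\rangle=1-O(\varepsilon^2)$ and $b_k^2=1-a_k^2$, we have $\lambda_k=\lambda+O(\varepsilon^2)$ and $h_k=h+O(\varepsilon^2)$. By (4) and (5),
$$\sqrt d\,\bar\psi_k=\frac\lambda\kappa\big[\phi_k+\kappa(\psi_k-\phi_k)\big]+O\big(\varepsilon^{6/5}+\bar\mu^{3/10}+t\big).$$
The vector in brackets has norm $1+O(\varepsilon^2)$, so normalising gives (2).

*Step 2: iterating.* Call the constant in (a) $C_1$ and take $t=|1-\kappa|\tilde\varepsilon/(8C_1)$. If the constant in (b) is large enough, the right side of (2) is at most $|1-\kappa|(\varepsilon+\tilde\varepsilon)/4$ for all $\varepsilon\le\varepsilon_{\max}$.

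For $\kappa<1$ this gives $d(\Psi^+,\Phi)\le\frac{1+\kappa}2\max\{\varepsilon,\tilde\varepsilon\}$. The iterates stay in the ball, and the bound can be iterated because the batches are independent. For $\kappa>1$ and $\varepsilon\ge\tilde\varepsilon$, the atom with the largest error gives $d(\Psi^+,\Phi)\ge\frac{1+\kappa}2\varepsilon$. ∎

Theorem 3.2 allows arbitrary perturbations, including those that push all atoms in a common direction. For incoherent perturbations, such as the random ones used in the experiments of [16], any fixed correlation with the generating atoms is enough.

**Corollary 3.5.** *Let $\Phi$ be tight and the coefficients flat, with $L=S$, $\gamma\le S/K\le p_0$ and $\gamma\le\theta\le1-\gamma$. Let $Z$ be a dictionary with $z_k\perp\phi_k$ such that $(\Phi,Z)$ has coherence at most $1/C$. Start from $\Psi=\alpha\Phi+\omega Z$, where $\gamma\le\alpha<1$ and $\omega=\sqrt{1-\alpha^2}$. If $d\ge C$ and $N\ge Cd$, then ITKsM is within $\varepsilon_{\max}$ of $\Phi$ after $O(1)$ iterations, except with probability $Ce^{-N/C}$.*

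*Proof.* Let $\kappa_*$ be the maximum of the contraction factor for flat coefficients over $S/K\in[\gamma,p_0]$ and $\theta\in[\gamma^3,1-\gamma]$. By continuity and Theorem 3.3(a), $\kappa_*<1$.

For an input $\Psi^{(n)}=\alpha_n\Phi+\omega_nZ$, all $U_k$ have the form (1) with parameter $\alpha_n^2\theta$. By (5), the main term in (4) is
$$\lambda_k\Big[\psi_k^{(n)}+\frac{1/\kappa(\alpha_n^2\theta)-1}{\alpha_n}\,\phi_k\Big].$$
Its norm is at least $\lambda_k\asymp 1$. Normalising it defines $\Psi^{(n+1)}=\alpha_{n+1}\Phi+\omega_{n+1}Z$ with $\omega_{n+1}/\alpha_{n+1}\le\kappa_*\,\omega_n/\alpha_n$. Starting from $\Psi^{(0)}=\Psi$, this deterministic sequence is within $\varepsilon_{\max}/2$ of $\Phi$ after $n_0=O(1)$ steps.

Let $\varepsilon_n$ be the distance of the actual $n$-th iterate from $\Psi^{(n)}$. Proposition 3.4 applies with $\Psi^0=\Psi^{(n)}$ and with $\eta$ equal to $1/d$ plus twice the coherence of $(\Phi,Z)$. By the Lipschitz property it gives $\varepsilon_{n+1}\lesssim\varepsilon_n+\eta^{3/10}+t$. Since $\varepsilon_0=0$ and $n_0=O(1)$, we get $\varepsilon_{n_0}\le\varepsilon_{\max}/2$ when $\eta$ and $t$ are small enough constants. ∎

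## 4 Learning General Frames via ITKsM

For $S\ll d/\log K$, ITKsM does not need tightness, [16], in contrast to the identification results for K-SVD in [14]. At proportional sparsity this changes. The term $\lambda_k\Sigma\psi_k$ in (4) has constant size and pulls the atoms towards the dominant eigenspaces of the frame operator.

**Theorem 4.1.** *Assume (A1) and (A2), and let $D=\max_k\|Q(\phi_k)\Sigma\phi_k\|$. For every dictionary $\Psi$ and $t\ge C\sqrt{d/N}$, except with probability $e^{-Nt^2/C}$,*
$$d(\Psi,\Phi)+d(\Psi^+,\Phi)\ge D/C-\bar\mu^{3/10}-t.$$

*Proof.* Since $D\lesssim1$, we may assume that $\varepsilon=d(\Psi,\Phi)$, $\bar\mu$ and $t$ are small. Use (4) with $\Psi^0=\Phi$, and apply $Q(\phi_k)$, which annihilates $v_k$. As $\lambda_k\asymp1$ and $\|\sqrt d\,\bar\psi_k\|\lesssim1$, we obtain
$$\|Q(\phi_k)\Sigma\phi_k\|\lesssim\|Q(\phi_k)\psi_k^+\|+\varepsilon+\bar\mu^{3/10}+t.$$
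Finally, $\|Q(\phi_k)\psi_k^+\|\le\|\psi_k^+-\phi_k\|$. ∎

So ITKsM can stay close to $\Phi$ only if every atom is nearly an eigenvector of $\Sigma$. For example, the Dirac basis together with half of a Hadamard basis has $\mu=d^{-1/2}$, but $D=1/6$ at $\rho^2=1/d$. Here a constant error remains in high dimensions, however many signals are used.

Formula (4) suggests whitening as the remedy, as is customary in independent component analysis; compare also [11], [18].

**Corollary 4.2.** *Assume (A1), $B\le K/(\gamma d)$ and $\Sigma\succeq\gamma\mathbb I$. Suppose that for some $\theta'\in[\gamma,1-\gamma]$ and $\xi\ge1/d$, all entries of $\theta\,\Phi^\star\Sigma^{-1}\Phi-\theta'\mathbb I$ have modulus at most $\xi$. Then Theorem 3.2 holds for the signals $\Sigma^{-1/2}y_n$ and the dictionary $\Phi'$ of normalised columns of $\Sigma^{-1/2}\Phi$, with $\theta'$ and $\xi$ in place of $\theta$ and $\bar\mu$.*

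*Proof.* We may assume that $\xi$ is small. The vectors $v_k'=\Sigma^{-1/2}v_k$ have Gram matrix $\theta\,\Phi^\star\Sigma^{-1}\Phi$. Hence $v'_k=(\sqrt{\theta'}+O(\xi))\phi'_k$, and $\Phi'$ has coherence $O(\xi)$. The whitened model has covariance $\mathbb I$ and satisfies (P) with $\gamma/2$. The proof of Theorem 3.2 now applies with $\eta\asymp\xi$ and an additional error $O(\xi)$ in $\lambda_k$, $h_k$ and $v_k$. ∎

The corollary assumes that the signal covariance is known. Multiplying the learned atoms by $\Sigma^{1/2}$ and normalising recovers $\Phi$, with the error increased by at most a constant factor.

## 5 Discussion

We have seen that support recovery is not what makes ITKsM work. At proportional sparsity its local behaviour is governed by the isotropy of the signals and by the single number $\kappa$. Table 1 compares the guarantees for bounded redundancy, incoherent dictionaries and a fixed target error.

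| Method | Sparsity level up to | Initialisation | Signals |
|---|---|---|---|
| ITKsM [16] | $d/\log K$ | radius $(\log K)^{-1/2}$ | $K\log K$ |
| MOD, online learning [13] | $d/\log K$ | radius $(\log K)^{-1}$, or diagonally dominant | polynomial |
| Tensor power method [2] | $K$ | constant radius | $SK$, up to logarithms |
| $\ell^4$-maximisation, tight frames [11] | $K/3$ | global landscape for $K<3d$ | $d^6$, up to logarithms |
| ITKsM, tight frames (here) | $0.3173\,K$ | constant radius | $K$ |

*Table 1: Orders of magnitude of the guarantees. The coefficient models differ between the rows.*

Our results have several limitations. They need an initialisation correlated with the generating atoms, and they assume Gaussian noise. The limiting error $\bar\mu^{3/10}$ is not optimised and is larger than those in [2] and [16]. The constants deteriorate as $\gamma\to0$, so we make no claim for sparsity levels above $d/\log K$ with $S/K\to0$.

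Two questions remain open. By (3), flat coefficients become stable again for $S>K/3$ and small $\theta$, and we do not know whether $p_0<S/K<1/3$ is the only range in which instability occurs. It would also be interesting to have a formula like (4) for ITKrM when $S$ is a constant fraction of $d$.

## Appendix A: Proof of Theorem 3.3

### A.1 Part (a)

In this subsection let $f=f_G$ and $T(u)=\mathbb P(G>u)$, and set
$$p=\frac SK,\qquad m=\sqrt{\frac{\theta}{p(1-\theta)}},\qquad t=\frac{\tau_\theta}{\sqrt{1-\theta}}.$$
The probabilities of selecting an inactive atom and of missing an active one are
$$P_0=2T(t),\qquad P_1=T(m-t)-T(m+t).$$
The equation for $\tau_\theta$ reads $p=P_0/(P_0+P_1)$. Since $P_1<1-P_0$, we have $P_0<p\le p_0$, and so $t>1$. Define
$$H(v)=e^{-v^2/2}\cosh(tv)=\frac{f(v-t)+f(v+t)}{2f(t)},\qquad \bar H=\frac1m\int_0^mH(v)\,dv.$$
A direct calculation gives
$$\mathbb E[Xs_{\tau_\theta}(U)]=2m\sqrt p\,f(t)\,\bar H,\qquad \sqrt\theta\,\lambda=2m\sqrt p\,f(t)\,\big(1-p+pH(m)\big).$$
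By (5), $\kappa<1$ is equivalent to $h>0$, that is, to
$$\bar H>1-p+pH(m).\tag{6}$$

*Step 1: $H(m)>1$.* Suppose that $H(m)\le1$. We show that then $p>p_0$.

Assume first that $m\ge t$. From $f(m-t)\le2f(t)$ we get $t^2\le(m-t)^2+2\log2$. The function $s\mapsto T(\sqrt s)$ is log-convex, being an integral of shifts of the log-convex $\chi_1^2$ density. Therefore
$$T(t)\ge T(m-t)\,T(\sqrt{2\log2})/T(0).$$
As $T(\sqrt{2\log 2})>0.119$, this gives $P_0>0.476\,P_1$, and so $p>0.32$.

Now assume that $m<t$, and write $m=2\sinh\beta$. For $z>0$ we have $\log\cosh z>\sqrt{1+z^2}-1$, as one sees by differentiating. With $z=\sinh2\beta$ this says that $H(m)>1$ along the curve $(m,t)=(2\sinh\beta,\cosh\beta)$. Since $H(m)$ increases with $t$, our supposition forces $t<\cosh\beta$. In particular $\tanh\beta<1/2$.

The quantity $p_0P_1-(1-p_0)P_0$ also increases with $t$, so it is smaller than its value $\Omega(\beta)$ on the curve. We have $\Omega(0)=0$. On the curve, with $H=H(m)>1$ and $\tanh(\sinh2\beta)\ge\tanh2\beta$,
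$$\begin{aligned}\Omega'(\beta)&=2f(t)\big[(p_0H+1-p_0)\sinh\beta-2p_0H\tanh(\sinh2\beta)\cosh\beta\big]\\&\le2f(t)H\sinh\beta\,\Big[1-\frac{4p_0}{1+\tanh^2\beta}\Big].\end{aligned}$$
This is negative for $0<\tanh\beta<1/2$, because $4p_0>5/4$. So $\Omega(\beta)<0$, and again $p>p_0$.

*Step 2: the case $t\le\sqrt3$.* Let $\Xi(s)=\cosh(t\sqrt s)$ and $\Theta(s)=H(\sqrt s)=e^{-s/2}\Xi(s)$. Comparing power series gives $\Xi''\le t^2\Xi'/6\le\Xi'/2$, hence $\Theta''\le-\Theta'/2$. So $\Theta$ is increasing and concave up to some point, and nonincreasing afterwards. Since $\Theta(m^2)>1=\Theta(0)$, it lies above its chord on $[0,m^2]$. Integrating gives $\bar H\ge1+(H(m)-1)/3$, and (6) follows from $p<1/3$.

*Step 3: the case $t>\sqrt3$, $m\le t$.* The function $\log\Theta$ is concave because $\tanh(z)/z$ decreases. Thus $H(vm)\ge H(m)^{v^2}$ for $v\in[0,1]$, and
$$\bar H-1\ge\frac13\log H(m)\ge\frac23\cdot\frac{H(m)-1}{H(m)+1}.$$
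It remains to show that $p(H(m)+1)<2/3$. From $P_0+P_1\ge1/2$ we get $p\le4T(t)$. Also $H(m)\le(e^{t^2/2}+1)/2$. Hence
$$p(H(m)+1)\le2T(t)\,(e^{t^2/2}+3).$$
The right side decreases in $t$, since the Mills ratio $M=T/f$ does. At $t=\sqrt3$ it is below $0.63$.

*Step 4: the case $t>\sqrt3$, $m>t$.* By Step 1, $m<2t$. The function
$$F(v)=\mathbb P(|G-t|\le v)=2f(t)\int_0^vH(u)\,du$$
is concave on $[t,2t]$, where $H$ decreases. Since $F(t)\ge0.479$ and $F(2t)\ge0.958$, we have $F(m)\ge0.479\,m/t$. Therefore
$$f(t)\bar H\ge0.239/t.\tag{7}$$

For the right side of (6) abbreviate $H=H(m)$. Using $M(m-t)\ge M(t)\ge M(m+t)$,
$$\frac{pH}{1-p}=\frac{P_0H}{P_1}=\frac{M(t)(1+e^{-2mt})}{M(m-t)-e^{-2mt}M(m+t)}\le\coth3<1.005.$$
So $p\le1.005/(H+1.005)$, and as $H>1$ we get $1-p+pH\le2.005\,H/(H+1)$. Moreover $f(t)H\le f(0)(1+e^{-6})/2<1/5$. Hence
$$f(t)(1-p+pH)\le\frac{2.005}{1/f(t)+5}<\frac{2.005}{9t}.$$
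Here $1/f(t)+5>9t$ holds at $t=\sqrt3$, and beyond it because $(1/f)'(t)=t/f(t)>9$. Comparing with (7) proves (6). ∎

### A.2 Parts (b) and (c)

Let $a=\sqrt\theta$ and $\Lambda(v)=\mathbb E\,s_{\tau_\theta}(v+\sqrt{1-\theta}\,G)$. This is an odd function with bounded derivatives, and $\lambda=\mathbb E\Lambda'(aX)$. Taylor expansion gives
$$h=\mathbb E[X\Lambda(aX)]-a\,\mathbb E\Lambda'(aX)=\frac{a^3}6\Lambda'''(0)(\mathbb EX^4-3)+O(a^5).$$
By the symmetry of $X$ we have $\tau_\theta=\tau_0+O(\theta)$. Hence $\lambda=2f_G(\tau_0)+O(\theta)$ and $\Lambda'''(0)=2(\tau_0^2-1)f_G(\tau_0)+O(\theta)$. Since $1/\kappa=1+ah/\lambda$ by (5), we obtain (3). For flat coefficients with $L=S$ and $p_0<S/K<1/3$ we have $\mathbb EX^4=K/S>3$ and $\tau_0<1$. This proves (b).

For (c), consider the continuous function $\tau\mapsto\mathbb E[Us_\tau(U)]-2f_U(\tau)$. Its integral over $(0,\infty)$ is $\mathbb EU^2-1=0$. If it vanished identically, differentiating would give $f_U'(\tau)=-\tau f_U(\tau)$, so $U$ would be standard normal; this is Stein's characterisation, [17]. But $U$ has lighter tails, because $X$ is bounded. So the function is positive on an open interval of thresholds, which corresponds to an open interval of ratios $L/K$. ∎

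## Appendix B: Probability Estimates & Technicalities

We use the following form of the Berry–Esseen theorem.

**Theorem (Bentkus, [5]).** *Let $\xi_i\in\mathbb R^n$ be independent and centred, and let their sum have invertible covariance $\Gamma$. There is an absolute constant $C_0$ such that for every convex set $\mathcal R$,*
$$\Big|\mathbb P\Big(\sum_i\xi_i\in\mathcal R\Big)-\mathcal N(0,\Gamma)(\mathcal R)\Big|\le C_0\,n^{1/4}\sum_i\mathbb E\|\Gamma^{-1/2}\xi_i\|^3.$$

A Gaussian summand can be left out of the sum on the right, since it can be split into arbitrarily many independent pieces.

We also use an elementary fact, obtained by differentiating the Gaussian density. For $n\le2$ and $\Gamma\succeq\gamma\mathbb I/8$, the derivatives of $(z,\Gamma)\mapsto\mathcal N(z,\Gamma)(\mathcal R)$ up to order four are $O(1)$, uniformly over Borel sets $\mathcal R$.

From now on we work under the assumptions of Proposition 3.4, with $\zeta$ small, and write
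$$u_k=\langle\psi_k,w\rangle,\qquad a_{kj}=\langle\psi_k,v_j\rangle,\qquad \delta=\zeta^{1/3}.$$
We have $1/K\le\eta$, and $\sum_ja_{kj}^2\le1/\gamma$ because $VV^\star\preceq\Sigma$. Let $\tilde s$ be the odd continuous function that equals $s_\tau$ where $||u|-\tau|\ge\delta$ and is linear on the two remaining intervals.

The first lemma says that the interference is nearly Gaussian. The perturbation enters its error only at fourth order, which is what yields a constant convergence radius.

**Lemma B.1.** *Let $J$ consist of one or two indices, and set*
$$R_J=\Psi_J^\star\Big(w-\sum_{j\in J}X_jv_j\Big),\qquad \Gamma_J=\Psi_J^\star(\Sigma-V_JV_J^\star)\Psi_J.$$
*Then $\Gamma_J\succeq\gamma\mathbb I/2$, and for every product of intervals $\mathcal R$,*
$$\big|\mathbb P\big(R_J\in\mathcal R\mid(X_j)_{j\in J}\big)-\mathcal N(0,\Gamma_J)(\mathcal R)\big|\lesssim\zeta.$$

*Proof.* The first claim follows from $\Sigma-V_JV_J^\star\succeq(\gamma-\eta)\mathbb I$ and $\Psi_J^\star\Psi_J\succeq(1-\eta-2\varepsilon)\mathbb I$.

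For the second, condition on $(X_j)_{j\in J}$ throughout. With $\beta_i=\Psi_J^\star v_i$ we have $R_J=\sum_{i\notin J}X_i\beta_i+\Psi_J^\star g$. Call $i\notin J$ *large* if $\|\beta_i\|>3\eta$, and *small* otherwise. Since $\|(\Psi_J^0)^\star v_i\|\le\sqrt2\,\eta$, a large index satisfies $\|\beta_i\|\le2\|(\Psi_J-\Psi_J^0)^\star v_i\|$. Consequently
$$\sum_{\text{large}}\|\beta_i\|^2\lesssim\varepsilon^2,\qquad\sum_{\text{small}}\|\beta_i\|^3\lesssim\eta,\qquad\sum_{i\notin J}\|\beta_i\|^4\lesssim\zeta.\tag{8}$$

The magnitudes $m_i=|X_i|$, $i\notin J$, are a uniform permutation of bounded numbers with mean square $1+O(1/K)$. Given them, $R_J$ has covariance $\Gamma_J+\Delta$, where
$$\Delta=\sum_{i\notin J}(m_i^2-1)\beta_i\beta_i^\star.$$
The $m_i^2$ are exchangeable with fixed sum, so $\operatorname{Var}(\sum_i\omega_im_i^2)\le2\operatorname{Var}(m_i^2)\sum_i\omega_i^2$ for any weights $\omega_i$. With (8) this gives
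$$\|\mathbb E\Delta\|\lesssim1/K,\qquad\mathbb E\|\Delta\|^2\lesssim\zeta.\tag{9}$$

Now fix magnitudes $m$ with $\|\Delta\|\le\gamma/4$. The summands of $R_J$ are then independent. By (8), the small ones together with $\Psi_J^\star g$ have covariance at least $\gamma\mathbb I/8$. By Bentkus's theorem we can replace their sum by a Gaussian vector $Z$ of the same covariance. The cost is $O(\eta)$, uniformly over translates of $\mathcal R$.

The function $z\mapsto\mathbb P(z+Z\in\mathcal R)$ has bounded fourth derivatives. Following Lindeberg, replace the signs of the large summands one at a time by standard normal variables. The first three moments agree, so the total cost is $O(\sum_{\text{large}}\|\beta_i\|^4)=O(\zeta)$. Hence
$$\mathbb P(R_J\in\mathcal R\mid m)=\mathcal N(0,\Gamma_J+\Delta)(\mathcal R)+O(\zeta).$$
Expanding in the covariance gives
$$\mathbb P(R_J\in\mathcal R\mid m)=\mathcal N(0,\Gamma_J)(\mathcal R)+\ell(\Delta)+O(\zeta+\|\Delta\|^2),$$
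where $\ell$ is a linear functional of norm $O(1)$ that does not depend on $m$. This last formula holds trivially when $\|\Delta\|>\gamma/4$. Averaging over $m$ and using (9) completes the proof. ∎

The second lemma decouples the atoms, by showing that their competition acts like the fixed threshold $\tau$.

**Lemma B.2.** *Let $I$ be the set selected for the signal $y$, and let $\hat s_k=\operatorname{sign}(u_k)\mathbf 1_{\{k\in I\}}$. Then $\mathbb P(\hat s_k\ne\tilde s(u_k))\lesssim\delta$ for every $k$.*

*Proof.* Since $W>0$, the set $I$ indexes the $L$ largest $|u_j|$. For $z>0$ let
$$n(z)=\frac1K\,\#\{j:|u_j|>z\},\qquad P_j(z)=\mathbb P(|U_j|>z).$$
Lemma B.1 with $J=\{j\}$ gives $\mathbb P(|u_j|>z)=P_j(z)+O(\zeta)$. We claim that $\operatorname{Var}n(z)\lesssim\zeta$.

Fix $j\ne l$. Let $o=\psi_j^\star\Sigma\psi_l-a_ja_{lj}-a_la_{jl}$ be the off-diagonal entry of $\Gamma_{\{j,l\}}$. For $|s|\le1$ set
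$$\Pi(s)=\mathbb P\big(|a_jX+sa_{jl}X'+Z_1|>z,\ \ |sa_{lj}X+a_lX'+Z_2|>z\big).$$
Here $X'$ is an independent copy of $X$, and $Z$ is an independent centred Gaussian vector with covariance
$$\begin{pmatrix}b_j^2-s^2a_{jl}^2&so\\ so&b_l^2-s^2a_{lj}^2\end{pmatrix}\succeq\frac\gamma2\,\mathbb I.$$
The laws of $(X_j,X_l)$ and $(X,X')$ differ by at most $1/K$ in total variation. So Lemma B.1 gives
$$\mathbb P(|u_j|>z,\ |u_l|>z)=\Pi(1)+O(\zeta),$$
while $\Pi(0)=P_j(z)P_l(z)$. Flipping the signs of $X'$ and $Z_2$ shows that $\Pi$ is even, so $\Pi'(0)=0$. By the chain rule, $|\Pi''|\lesssim a_{jl}^2+a_{lj}^2+o^2$. Thus
$$\big|\operatorname{Cov}(\mathbf 1_{\{|u_j|>z\}},\mathbf 1_{\{|u_l|>z\}})\big|\lesssim\zeta+a_{jl}^2+a_{lj}^2+(\psi_j^\star\Sigma\psi_l)^2.$$

Averaged over all pairs, $a_{jl}^2$ is $O(1/K)$. For the last term put $E=\Psi-\Psi^0$. Then $\Psi\Psi^\star\preceq2\Psi^0(\Psi^0)^\star+2EE^\star$, and so
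$$\|\Psi^\star\Sigma\Psi\|_F\le\|\Sigma\|\,\|\Psi\Psi^\star\|_F\lesssim\sqrt{K+K^2\eta^2}+K\varepsilon^2\lesssim K\sqrt\zeta.$$
The diagonal terms contribute at most $1/K$ to the variance, which proves the claim.

The densities of the $U_j$ are bounded below near $\tau$, and $\zeta=\delta^3$. Therefore
$$\mathbb E\,n(\tau+\delta)\le L/K-\delta/C,\qquad \mathbb E\,n(\tau-\delta)\ge L/K+\delta/C.$$
By Chebyshev's inequality, $n(\tau+\delta)\le L/K\le n(\tau-\delta)$ except with probability $O(\zeta/\delta^2)=O(\delta)$. On this event every response above $\tau+\delta$ is selected, and no response below $\tau-\delta$ is. So $\hat s_k=\tilde s(u_k)$ unless $||u_k|-\tau|\le\delta$, which has probability $O(\delta)$ by Lemma B.1. ∎

The third lemma computes the decoupled update. It is an approximate version of Gaussian integration by parts.

**Lemma B.3.** *For every $k$ we have $\|\mathbb E[w\,\tilde s(u_k)]-\lambda_k\Sigma\psi_k-h_kv_k\|\lesssim\delta$.*

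*Proof.* The derivative $\tilde s'$ is $1/(2\delta)$ times the indicator of two intervals. Suppose that the interval probabilities of a variable $u$ are within $O(\zeta)$ of those of an $O(1)$-Lipschitz density $f$. Since $\zeta/\delta\le\delta$, it follows that
$$\mathbb E\,\tilde s'(u)=f(\tau)+f(-\tau)+O(\delta).\tag{10}$$

We treat the parts of $w=g+X_kv_k+\sum_{j\ne k}X_jv_j$ separately. Gaussian integration by parts, Lemma B.1 and (10) give
$$\mathbb E[g\,\tilde s(u_k)]=\mathbb E[\tilde s'(u_k)]\operatorname{Cov}(g)\psi_k=\lambda_k\operatorname{Cov}(g)\psi_k+O(\delta).$$
Lemma B.1 also gives
$$\mathbb E[X_k\tilde s(u_k)]=\mathbb E[Xs_\tau(U_k)]+O(\delta)=h_k+a_k\lambda_k+O(\delta).$$

Now let $j\ne k$, and put $a=a_{kj}$ and $u'=u_k-aX_j$. The sign of $X_j$ is independent of $(|X_j|,u')$. Averaging over it,
$$\mathbb E[X_j\tilde s(u_k)]=\frac a2\,\mathbb E\Big[X_j^2\int_{-1}^1\tilde s'\big(u'+\nu a|X_j|\big)\,d\nu\Big].$$
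Condition on $|X_j|$. This changes the law of $X_k$ by at most $1/K$ in total variation. By Lemma B.1 with $J=\{j,k\}$, the interval probabilities of $u'$ are then within $O(\zeta)$ of those of $a_kX+(b_k^2-a^2)^{1/2}G$. The density $\tilde f$ of this variable is even, has bounded derivatives, and equals $f_{U_k}+O(a^2)$. By (10), the conditional expectation of the integrand is
$$\tilde f(\tau-\nu a|X_j|)+\tilde f(\tau+\nu a|X_j|)+O(\delta)=\lambda_k+O(a^2+\delta).$$
Since $a^2\le(\eta+\varepsilon)^2\lesssim\delta$ and $\mathbb EX_j^2=1$, we conclude that
$$\mathbb E[X_j\tilde s(u_k)]=a_{kj}(\lambda_k+e_j)\quad\text{with}\quad|e_j|\lesssim\delta.$$
These errors add up to
$$\Big\|\sum_{j\ne k}a_{kj}e_jv_j\Big\|\lesssim\delta\,\|V\|\Big(\sum_ja_{kj}^2\Big)^{1/2}\lesssim\delta.$$
The main terms add up to $h_kv_k+\lambda_k(VV^\star+\operatorname{Cov}(g))\psi_k=h_kv_k+\lambda_k\Sigma\psi_k$. ∎

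*Proof of Proposition 3.4.* We have $\mathbb E[\sqrt d\,\bar\psi_k]=\mathbb E[Ww\,\hat s_k]$. Let $e$ be a unit vector. By Khintchine's inequality, $\mathbb E\langle e,w\rangle^{10}\lesssim1$. The Cauchy–Schwarz inequality and (P) give
$$\big|\mathbb E[(W-1)\langle e,w\rangle\hat s_k]\big|\lesssim d^{-1/2}\le\zeta^{1/2}.$$
Hölder's inequality and Lemma B.2 give
$$\big|\mathbb E[\langle e,w\rangle(\hat s_k-\tilde s(u_k))]\big|\lesssim\delta^{9/10}=\zeta^{3/10}.$$
Together with Lemma B.3, this shows that $\mathbb E[\sqrt d\,\bar\psi_k]$ is within $C\zeta^{3/10}$ of $\lambda_k\Sigma\psi_k+h_kv_k$.

By (P), $\langle e,\sqrt d\,\bar\psi_k\rangle$ is a mean of $N$ independent subgaussian variables with parameter $O(1)$. It exceeds its expectation by $t/2$ with probability at most $e^{-Nt^2/C'}$, where $C'=O(1)$. We take a union bound over a $1/2$-net of the sphere with at most $5^d$ points, and over the $K$ atoms. Since $\mu\le1/2$, the generating atoms are $1$-separated, so $K\le3^d$. The total failure probability is at most $15^de^{-Nt^2/C'}$. This is at most $e^{-Nt^2/C}$ when $Nt^2\ge Cd$ and $C$ is large enough. ∎
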